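# Superconsistent Identification of the Lorenz System from Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a vector field, linear in its unknown parameter, from $n$ noisy samples of one trajectory on the classical Lorenz attractor. The sampling period $h$ tends to zero and the duration $T=nh$ to infinity. The parameter splits into three components, which the prediction error method estimates at the rates $n^{-1/2}$, $(nT)^{-1/2}$ and $n^{-1/2}T^{-1}$. We find the joint limit law, a Gaussian mixture of the kind met in cointegrating regression, and prove that it is locally minimax under Gaussian noise. The period of every periodic orbit is estimated with error $O_p((nT)^{-1/2})$, and for a generic feature library so is the entire parameter. If $T\le h^{-a}$ with $a<1/3$, a fixed number of linear regressions attains the same limit.

## 1 Introduction

An identification method should be judged against the accuracy that the data allow. For the Lorenz system, the standard test case of nonlinear identification [3], that accuracy has not been determined.

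Kuang and Lin [1, 2] analyze direct methods, which filter the data and then regress, as $(n,h)\to(\infty,0)$. Their benchmark is the rate $n^{-1/2}$ that classical theory suggests for the prediction error method (PEM). They set PEM aside in their Lorenz example because simulated trajectories separate exponentially. This leaves open how well a chaotic system can be identified, and whether a direct method must lose anything.

We show that the benchmark is too pessimistic and find the correct one. Horbelt and Timmer [4] observed faster power laws for the Lorenz system numerically. To our knowledge, no such rate, limit law or matching lower bound has been proved for it. The main obstacle is the equilibrium inside the attractor, which destroys uniform hyperbolicity and, in general, the shadowing property [17].

Table 1 compares the results. Appendix A discusses earlier work and the ideas we borrow.

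| Method | Type | Setting | Guarantee |
|---|---|---|---|
| PEM (§6, §7) | indirect | Lorenz, $T\to\infty$ | three rates, limit law, minimax |
| Iterated regression (§8) | direct | Lorenz, $T\to\infty$, $T\le h^{-a}$ | same limit law |
| LS, BC, IV [1, 2] | direct | general $T$ | bounds slower than $n^{-1/2}$ |
| Smoothing, one-step [7, 8] | direct | fixed $T$ | $n^{-1/2}$ |
| Maximum likelihood [6] | indirect | Axiom A maps | consistency |
| Trajectory fitting [4] | indirect | Lorenz | numerical evidence |

*Table 1. Selected results on identification under measurement noise.*

## 2 Notation

Constants $C,c>0$ do not depend on $n$ or $h$. We put $\ell=\log n$ and abbreviate "with probability tending to one" to *whp*. The relation $U\preceq a_n$ means that $|U|\le \ell^Ca_n$ whp, uniformly in any free variables. It is implied by $U=O_p(a_n)$.

For a function $F$ of the state, $F(t)$ means $F(x(t))$. For a state-valued path $E$, the vector of whitened samples is $[E]=(HE(ih))_{i=1}^n$, where $H=\Sigma^{-1/2}$ and $\Sigma$ is the noise covariance. For other paths we omit $H$. We write $\delta=\theta-\theta_0$.

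## 3 Problem statement

The model is the autonomous first-order case of [1]:
$$\dot x=f_{\theta_0}(x),\qquad f_\theta=\Phi\theta, \tag{1}$$
$$z_i=x(ih)+\epsilon_i,\qquad i=1,\dots,n. \tag{2}$$
The *library* $\Phi:\mathbb R^3\to\mathbb R^{3\times p}$ is smooth, and $\theta_0$ is interior to a compact set $\Theta$. The errors are i.i.d., sub-Gaussian, centered and independent of $x$, with known covariance $\Sigma\succ0$. After whitening, the data are $\mathsf z=[x]+\epsilon$.

**Assumption 1 (Dynamics).** We have $\Phi(0)=0$, and $f=f_{\theta_0}$ is the Lorenz field
$$f(x)=\big(10(x^2-x^1),\ 28x^1-x^2-x^1x^3,\ x^1x^2-\tfrac83x^3\big).$$
The unknown initial state is drawn from the physical (SRB) measure $\mu$ of the attractor $\Lambda$.

**Assumption 2 (Excitation).** $\int\Phi^\top\Phi\,d\mu\succ0$.

**Assumption 3 (Sampling).** Both $T$ and $1/h$ grow faster than every power of $\log n$.

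These assumptions hold throughout. Assumption 2 is automatic for linearly independent polynomial features (§10).

**Problem.** Determine the smallest asymptotic error with which $\theta_0$ can be estimated, and attain it.

## 4 Solution idea

### 4.1 The trajectory as a clock

Change the parameter by a small $\delta$. A solution with the same initial state soon leaves $x$, but a suitably chosen solution follows the same curve on all of $[0,T]$. It travels at a slightly different speed and accumulates a delay
$$\tau(t)\approx \tau(0)+\int_0^t\eta(x(s))\cdot\delta\,ds$$
for a certain function $\eta$. No choice of initial state can remove the growth of this delay.

The integral of $\eta$ is a linear trend plus an approximately Brownian fluctuation. Identification therefore resembles a regression with regressors of sizes $T$, $\sqrt T$ and $1$.

### 4.2 Contributions

Theorem 1 gives the limit law of PEM, Theorem 2 the matching lower bound, and Theorem 3 a direct method with the same limit. Their proofs rest on three properties of the attractor, collected in Definition 1. Theorem 4 establishes these properties for the Lorenz attractor. Theorem 5 identifies quantities that enjoy the faster rates.

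## 5 Dynamical primitives

### 5.1 Normal coordinates

Put $\nu=|f|$, $\mathsf e=f/\nu$, $\Pi=I-\mathsf e\mathsf e^\top$ and $A=Df$. The origin is the only equilibrium in $\Lambda$ and is nondegenerate, so $|\Phi|\le C\nu$ on $\Lambda$. The rescaled field
$$g(t,u,\delta)=f_{\theta_0+\delta}\big(x(t)+\nu(t)u\big)/\nu(t)$$
thus has uniformly bounded derivatives in $(u,\delta)$ near zero, and $g(t,0,0)=\mathsf e$.

Let $X$ solve $\dot X=f_\theta(X)$, with $|X-x|/\nu+|\delta|$ small on an interval. The implicit function theorem, applied to the flow of $g(t,\cdot,\delta)$, gives unique small $(u,\tau)$ such that
$$X(t+\tau(t))=x(t)+\nu(t)u(t),\qquad u\perp\mathsf e. \tag{3}$$
Here $X$ is continued slightly beyond the interval if necessary. At each time, $(u,\tau)$ is a uniformly Lipschitz function of $((X-x)/\nu,\delta)$. Conversely, $X$ is uniformly Lipschitz in $(u,\tau,\delta)$, and
$$X-x=\nu u-\tau f+O\big(|\tau|(|\tau|+|u|+|\delta|)\big). \tag{4}$$

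Differentiating (3) and using $\mathsf e^\top\dot u=-u^\top A\mathsf e$ shows that the equation for $X$ is equivalent to
$$\dot\tau=w:=\frac{1-u^\top A\mathsf e}{\mathsf e^\top g}-1,\qquad
\dot u=(1+w)g-\mathsf e-(\mathsf e^\top A\mathsf e)u=:\mathcal Lu+N(u,\delta). \tag{5}$$
Here $\mathcal Lu$ is the term linear in $u$, and $N\perp\mathsf e$. We write the Taylor expansions in $(u,\delta)$ as $N=\Pi\Phi\delta/\nu+N_2+\cdots$ and $w=w_1+w_2+\cdots$.

In the same way, $E=\nu u-\tau f$ with $u\perp\mathsf e$ solves $\dot E=AE+\xi$ exactly when
$$\dot u=\mathcal Lu+\Pi\xi/\nu,\qquad \dot\tau=-\mathsf e^\top(A+A^\top)u-\mathsf e^\top\xi/\nu. \tag{6}$$
If $\varphi_t$ is the flow of $f$, the propagator of $\mathcal L$ is $\Psi(t,s)=\frac{\nu(s)}{\nu(t)}\Pi(t)D\varphi_{t-s}$.

Let $P^s,P^u$ be bounded complementary projections of $\mathsf e^\perp$ that depend on the state and commute with $\Psi$. Set $\Gamma(t,s)=\Psi(t,s)P^s(s)$ for $t>s$ and $\Gamma(t,s)=-\Psi(t,s)P^u(s)$ for $t<s$. Define the following functions of the state:
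$$u_1(t)=\int_{\mathbb R}\Gamma(t,s)\frac{\Pi\Phi}{\nu}(s)\,ds,\qquad
u_2(t)[\delta]=\int_{\mathbb R}\Gamma(t,s)N_2(u_1\delta,\delta)(s)\,ds, \tag{7}$$
$$\eta\cdot\delta=w_1(u_1\delta,\delta),\qquad \eta_2[\delta]=w_1(u_2[\delta],0)+w_2(u_1\delta,\delta).$$
Let $b$ and $B$ be the $\mu$-means of $\eta$ and of the quadratic form $\eta_2$. Put $S(t)=\int_0^t(\eta-b)$ and $S_2(t)=\int_0^t(\eta_2-B)$.

**Definition 1.** The attractor is *well clocked* if the projections can be chosen so that the following hold.

**(W1)** The weight $\rho=\nu^{-5/4}$ lies in $L^q(\mu)$ for some $q>4$. For some $\lambda>0$, every nonconstant orbit in $\Lambda$ satisfies
$$\|\Gamma(t,s)\|\le Ce^{-\lambda|t-s|}\rho(t)/\rho(s).$$

**(W2)** Whp there is a set of *safe times*, depending only on $x$, that contains $0$ and $T$ and meets every subinterval of $[0,T]$ of length $\ell^2$. If a solution satisfies $|X-x|,|\delta|\le r\le\ell^{-2}$ between two safe times, then $|X-x|\le C\ell r\nu$ between them.

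**(W3)** We have $\mathbb E|S(t)|^2+\mathbb E|S_2(t)|^2\le Ct$. The process $T^{-1/2}S(T\cdot)$ converges in law in $L^2[0,1]$ to a Brownian motion $W$ with some covariance $\Omega$. If $\Omega\delta=0$, then $S(t)\cdot\delta=\chi_\delta(t)-\chi_\delta(0)$ for some $\chi_\delta\in L^2(\mu)$.

Theorem 4 proves these properties, and we use them freely until then.

Let $\bar\rho(t)=\sup_se^{-\lambda|t-s|/4}\rho(s)$. Since $\log\rho$ is Lipschitz in time, $\bar\rho\in L^q$. By (W1) and Markov's inequality,
$$|u_1|+|\eta|\le C\rho,\qquad |u_2|+|\eta_2|\le C\rho\bar\rho,\qquad \sup_{[0,T]}\bar\rho\le T^{1/4}\ \text{ whp}. \tag{8}$$

### 5.2 Three kinds of parameter

Since $\Phi\theta_0=f$, we have $u_1\theta_0=0$ and $\eta\cdot\theta_0=-1$. Hence $b\cdot\theta_0=-1$ and $S\cdot\theta_0=0$. Decompose
$$\mathbb R^p=V_0\oplus V_1\oplus\mathbb R\theta_0,$$
where $V_0=b^\perp\cap\ker\Omega$ and $V_1$ is its orthogonal complement in $b^\perp$. Let $P_0,P_1$ be the corresponding projections. The normalized error is
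$$\Delta_n(\delta)=\Big(\sqrt n\,P_0\delta,\ \ \sqrt{nT}\,P_1\delta,\ \ \sqrt n\,T\,\omega(\delta)\Big),\qquad \omega(\delta)=b\cdot\delta+B[\delta].$$
The map $\delta\mapsto(P_0\delta,P_1\delta,\omega(\delta))$ is a local diffeomorphism at zero.

On $V_0$ write $\chi_\delta=\chi\cdot\delta$ and $Y=\nu u_1-f\chi^\top$. Choose the additive constant in $\chi$ so that $\int(HY)^\top Hf\,d\mu=0$. Let $W_1$ be the orthogonal projection of $W$ on $V_1$, let $U(r)=(W_1(r),r)$, and let $\bar U=U-\int_0^1U$. The limiting information is the random block-diagonal matrix
$$\mathcal J=\mathcal I_0\oplus\kappa\int_0^1\bar U\bar U^\top dr,\qquad \mathcal I_0=\int(HY)^\top HY\,d\mu,\quad \kappa=\int|Hf|^2d\mu.$$

This matrix is almost surely positive definite. Indeed, $W_1$ is nondegenerate. Also $Y\delta$ solves $\dot E=AE+\Phi\delta$ by (6), so Assumption 2 prevents it from vanishing for $\delta\ne0$.

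### 5.3 Technical lemmas

The following lemmas are proved in Appendices B and C.

Call $k>0$ *mild* if $\log k$ is $\lambda/2$-Lipschitz. Sums of mild functions are mild. The *boundary data* of $u$ on $[t_1,t_2]$ are $\alpha=(P^su(t_1),P^uu(t_2))$.

**Lemma 1 (Weighted shadowing).** There is $r_0>0$ such that the following hold on every interval and for every mild $k$.

(a) Let $u,\tilde u\perp\mathsf e$ solve the second equation of (5) for $\delta,\tilde\delta$, the latter with an added forcing $\xi\perp\mathsf e$. Suppose $|u|,|\tilde u|,|\delta|,|\tilde\delta|\le r_0$. If $|\delta-\tilde\delta|+|\xi|/\rho\le k$ and the boundary data differ by at most $k$ at the respective endpoints, then $|u-\tilde u|\le C\rho k$.

(b) If $k$ bounds $|\delta|$ and prescribed boundary data, and $\sup\rho k$ is small enough, then a solution with those data exists and satisfies $|u|\le C\rho k$.

Divide $[0,T]$ into $\lfloor T\rfloor$ equal *cells* $I$ and put $\|(E,\delta)\|_*^2=\sum_I\sup_I|E|^2+T|\delta|^2$.

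**Lemma 2 (Observability).** There is $c_0>0$ such that, for each $M$, whp every pair with $|\dot E-\Phi(x)\delta|\le M|E|+c_0|\delta|$ satisfies
$$\|(E,\delta)\|_*\le C_M\sqrt h\,|[E]|.$$

Fix a closed ball containing $\Lambda$ in its interior. A pair $(\theta,X)$ is *admissible* if $\theta\in\Theta$ and $X$ solves $\dot X=f_\theta(X)$ inside this ball on $[0,T]$. *PEM* is any measurable admissible minimizer $(\hat\theta,\hat X)$ of $|\mathsf z-[X]|^2$.

**Lemma 3 (Localization).** Whp, $|[\hat X-x]|^2\le C\log n$.

A pair of the form (3) on $[0,T]$ is given coordinates $(\alpha,\gamma)$. Here $\alpha$ is its boundary data and $\gamma=(\Delta_n(\delta),\sqrt n\,\tau_*)$. The offset $\tau_*$ is chosen so that
$$\tau_\gamma(t):=\tau_*+\omega(\delta)t+S(t)\cdot P_1\delta+\chi(t)\cdot P_0\delta$$
equals $\tau(t)$ at $t=T/2$. Define the linear map $G$ by
$$G\gamma=[\nu u_1P_0\delta-f\tau_\gamma].$$
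Put $J_n=G^\top G$ and $\varepsilon_n=h^{1/4}+T^{-1/2}$. By Assumption 3, a quantity that is $\preceq\varepsilon_n$ is $o_p(1)$.

**Lemma 4 (Local linearity).** Let $\mathcal B=\{|\alpha|\le h^{1/3},\ |\gamma|\le\ell\}$.

(a) $J_n$ converges in law to an almost surely positive definite matrix whose inverse has leading $p\times p$ block $\mathcal J^{-1}$. The largest row norm of $G$ is $o_p(1)$.

(b) Whp each point of $\mathcal B$ determines an admissible pair, whose path $X^{\alpha,\gamma}$ is $n^C$-Lipschitz in $(\alpha,\gamma)$. Every admissible pair with $|[X-x]|\le\ell^{2/3}$ arises in this way.

(c) On $\mathcal B$,
$$[X^{\alpha,\gamma}-x]=\beta_\alpha+G\gamma+R_{\alpha,\gamma},$$
where $\beta_0=0$, $|R_{\alpha,\gamma}|\preceq\varepsilon_n$ and $|G^\top\beta_\alpha|\preceq\varepsilon_n(1+|\beta_\alpha|)$.

## 6 The prediction error method

Let $Z$ be a standard normal vector in $\mathbb R^p$, independent of $W$.

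**Theorem 1 (PEM limit law).** We have
$$\Delta_n(\hat\theta-\theta_0)\ \Rightarrow\ \mathcal J^{-1/2}Z.$$
In particular, if $\psi$ is $C^2$ and $\nabla\psi(\theta_0)\perp V_0$, then $\psi(\hat\theta)-\psi(\theta_0)=O_p((nT)^{-1/2})$.

*Proof.* By Lemmas 3 and 4, whp PEM has coordinates $(\hat\alpha,\hat\gamma)\in\mathcal B$, and $|\beta_{\hat\alpha}|\preceq1$.

Given $x$, the vectors $R_{\alpha,\gamma}$ are deterministic and have an $n^{-2}$-net with $n^C$ elements. A sub-Gaussian union bound gives $\sup_{\mathcal B}|\langle\epsilon,R_{\alpha,\gamma}\rangle|\preceq\varepsilon_n$. Expanding the square, uniformly in $|\gamma|\le\ell$,
$$|\mathsf z-[X^{\hat\alpha,\gamma}]|^2=|\epsilon-\beta_{\hat\alpha}|^2-2\gamma^\top G^\top\epsilon+\gamma^\top J_n\gamma+o_p(1).$$
The minimizer of the quadratic is $O_p(1)$, so whp it lies in this ball. Comparing it with $\hat\gamma$ gives
$$\hat\gamma=J_n^{-1}G^\top(\mathsf z-[x])+o_p(1). \tag{9}$$
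Lindeberg's theorem, conditionally on $x$, and Lemma 4(a) yield the limit law.

For the last claim, $b\cdot\hat\delta=\omega(\hat\delta)-B[\hat\delta]=O_p(n^{-1/2}T^{-1}+n^{-1})$. Now expand $\psi$ to second order and use $n^{-1}\le(nT)^{-1/2}$. ∎

*Remark.* Assumption 3 permits $h=e^{-\sqrt{\log n}}$. The three rates are then $n^{-1/2}$, $n^{-1+o(1)}$ and $n^{-3/2+o(1)}$.

## 7 A matching lower bound

Let $\mathcal N_M$ be the set of admissible pairs with $|[X-x]|\le M$. Under Gaussian noise, this is a Kullback–Leibler ball around the truth. Let $L\ge0$ be a bounded, uniformly continuous loss with symmetric convex sublevel sets.

**Theorem 2 (Local minimax bound).** Suppose the noise is Gaussian. Every sequence of estimators $\tilde\theta$ satisfies
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \mathbb E\sup_{(\theta,X)\in\mathcal N_M}\mathbb E_{\theta,X}\,L\big(\Delta_n(\tilde\theta-\theta_0)-\Delta_n(\theta-\theta_0)\big)\ \ge\ \mathbb E\,L(\mathcal J^{-1/2}Z),$$
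where the outer expectation is over $x$. PEM attains equality.

*Proof.* Condition on $x$, set $\alpha=0$, and draw $\gamma\sim N(0,s^2I)$. By Lemma 4, the resulting pair belongs to $\mathcal N_M$ except with a probability that vanishes as $n\to\infty$ and then $M\to\infty$. Its data law is within $o_p(1)$ in total variation of $N([x]+G\gamma,I)$.

In this linear model the posterior is Gaussian with covariance $(J_n+s^{-2}I)^{-1}$. By Anderson's inequality, the Bayes risk is the expected loss of the first $p$ coordinates of a centered Gaussian vector with that covariance. Let $n$, $M$ and $s$ tend to infinity in this order to obtain the bound.

On $\mathcal N_M$, likelihood ratios against the truth have second moment at most $e^{M^2}$. So (9) holds uniformly under these alternatives. Lemma 4(c) gives $G^\top[X-x]=J_n\gamma+o_p(1)$, and hence
$$\hat\gamma-\gamma=J_n^{-1}G^\top(\mathsf z-[X])+o_p(1).$$
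This proves equality for PEM. ∎

## 8 An efficient direct method

PEM is a nonconvex problem. On moderate horizons it can be replaced by linear regressions.

Fix $a'<1/2$. Start with a continuous path and a parameter satisfying
$$\sup|X_1-x|+|\theta_1-\theta_0|\preceq h^{a'}.$$
The filter and least squares estimator of [1] provide such a pair. By [2, Lemma 5] and a union bound, a local polynomial filter of order $j$, with windows of duration $h^{1/(2j+1)}$, estimates $x$ and $\dot x$ with uniform error $\preceq h^{(j-1)/(2j+1)}$. Assumption 2 transfers this bound to least squares.

Given $(\theta_k,X_k)$, let $(\theta_{k+1},X_{k+1})$ minimize $|\mathsf z-[X]|^2$ subject to
$$\dot X=\Phi(X_k)\theta+Df_{\theta_k}(X_k)(X-X_k). \tag{10}$$
This is a linear regression in the $p+3$ unknowns $(\theta,X(0))$.

**Theorem 3 (Direct efficiency).** Suppose $T\le h^{-a}$ with $a<1/3$, and take $a'>3a/2$. There is $K=K(a,a')$ such that $|\theta_K-\hat\theta|\le n^{-2}$ whp. Thus $\theta_K$ has the limit law of Theorem 1.

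*Proof.* We first solve a forced equation. In (6), take $u(t)=\int_0^T\Gamma(t,s)(\Pi\xi/\nu)(s)\,ds$ and $\tau(0)=0$. By (W1), $|u(t)|\le C\rho(t)\int e^{-\lambda|t-s|}|\xi(s)|\,ds$. Since $\|\rho\|_{L^2[0,T]}\preceq\sqrt T$, we obtain a solution of $\dot E=AE+\xi$ with
$$\sup|E|\preceq\sqrt T\,\|\xi\|_{L^2[0,T]}. \tag{11}$$
By a Neumann series, the same holds for any $A'$ in place of $A$ with $\sqrt T\|A'-A\|_{L^2}\preceq h^c$.

Let $d_k=\|(X_k-\hat X,\theta_k-\hat\theta)\|_*$. Lemmas 2 and 3 give $\|(\hat X-x,\hat\delta)\|_*\preceq\sqrt h$, so $d_1\preceq\sqrt Th^{a'}$. Suppose $d_k$ obeys this bound. Then (11) applies along both $X_k$ and $\hat X$. Lemma 2 applies to the homogeneous form of (10), so the regression has a unique solution.

PEM satisfies (10) up to a forcing of $L^2$ norm at most $Cd_k^2$. Hence some pair $(\hat\theta,\hat X+E')$ satisfies it exactly, with $\sup|E'|\preceq\sqrt Td_k^2$. Let $(\delta',E)$ be the difference between $(\theta_{k+1},X_{k+1})$ and this pair, and put $m=\|(E,\delta')\|_*$. The normal equations give
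$$|[E]|^2=\langle\mathsf z-[\hat X]-[E'],[E]\rangle.$$

The pair $(\delta',E)$ solves the variational equation at PEM up to a forcing bounded by $Cd_km$ in both $L^2$ and $L^\infty$. So $E=E^0+E''$, where $E^0$ solves that equation exactly and $\|E''\|_{C^1}\preceq\sqrt Td_km$. Whp PEM is an interior minimizer, so its residual is orthogonal to $[E^0]$.

Partial sums of the noise within cells are $\preceq h^{-1/2}$. Summation by parts and Lemma 3 give
$$|\langle\mathsf z-[\hat X],[E'']\rangle|\preceq Th^{-1/2}\|E''\|_{C^1}.$$
Therefore
$$|[E]|^2\preceq\sqrt{nT}\,d_k^2\,|[E]|+T^{3/2}h^{-1/2}d_km.$$
Using $m\le C\sqrt h|[E]|$ and adding back $E'$,
$$d_{k+1}\preceq\big(Td_k+T^{3/2}\sqrt h\big)d_k\preceq h^{a'-3a/2}d_k.$$
Since $n\le h^{-1-a}$, a bounded number of steps brings $d_k$ below $n^{-2}$. ∎

## 9 The Lorenz attractor

**Theorem 4.** The classical Lorenz attractor is well clocked for every library allowed by Assumption 1.

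The proof is in Appendix D. The eigenvalues at the origin are $\lambda_u,-\lambda_s,-\lambda_{ss}$, where
$$\lambda_u=\tfrac12(\sqrt{1201}-11)\approx11.83,\qquad\lambda_s=\tfrac83,\qquad\lambda_{ss}=\tfrac12(\sqrt{1201}+11).$$
The weight $\rho$ must be large enough to restore hyperbolicity near the origin and small enough to have more than four moments. Both requirements reduce to $\lambda_u>4\lambda_s$, which holds.

To identify the fast directions we need one more fact, proved in Appendix E. Call $F$ a *coboundary* if $\int_0^tF\circ\varphi_s\,ds=\chi\circ\varphi_t-\chi$ almost everywhere, for some measurable $\chi$.

**Lemma 5.** (a) If $\eta\cdot\delta$ is a coboundary, its integral over every periodic orbit in $\Lambda$ is zero. (b) A Lipschitz coboundary vanishes at the origin.

## 10 Examples: periods and feature libraries

Each periodic orbit $O\subset\Lambda$ is hyperbolic, so its period $\operatorname{Per}_O(\theta)$ is smooth near $\theta_0$.

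**Theorem 5 (Which rates occur).**

(a) For every periodic orbit $O\subset\Lambda$,
$$\operatorname{Per}_O(\hat\theta)-\operatorname{Per}_O(\theta_0)=O_p((nT)^{-1/2}).$$

(b) If the gradients of the periods span $\mathbb R^p$, then $V_0=\{0\}$ and $\hat\theta-\theta_0=O_p((nT)^{-1/2})$. This holds for an open and dense set of smooth libraries $\Phi=(f,F_2,\dots,F_p)$ vanishing at the origin.

(c) Let the library be a basis of the polynomial vector fields of degree at most $D\ge2$ that vanish at the origin. Then $V_0$ and $V_1$ are both nonzero, so all three rates occur. Moreover, $\dim V_1\to\infty$ as $D\to\infty$.

*Proof.* By (W1), the $u$-equation in (6) has at most one bounded solution on $\mathbb R$. If it has one with $\xi=\Phi\delta$, that solution is $u_1\delta$.

(a) Write the continuation of $O$ in the form (3). Its coordinate $u$ is periodic, so its parameter derivative is $u_1$. Its period is $\oint_O(1+w)$, so $\nabla\operatorname{Per}_O=\oint_O\eta$. For $\delta\in V_0$, the function $\eta\cdot\delta$ is a coboundary. Lemma 5(a) gives $\nabla\operatorname{Per}_O\perp V_0$, and Theorem 1 applies.

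(b) The first statement follows from this orthogonality. For the second, fix $p$ of the infinitely many periodic orbits. The determinant of their period gradients is continuous and multilinear in $(F_2,\dots,F_p)$. A column $F_j=a_jf$ has $\eta_j=-a_j$, and the integrals of smooth functions $a_j$ over disjoint orbits can be prescribed. So the determinant is not identically zero, and it is nonzero on an open dense set. A nonzero determinant also implies Assumption 2.

(c) Suppose that
$$\Phi\delta=a_0f+DY_0\,f-AY_0,$$
where $a_0$ is a smooth function and $Y_0$ a smooth vector field with $Y_0(0)=0$. Apply (6) to $E=Y_0(x(t))$, whose coordinates $(u,\tau)$ are bounded. This gives
$$\eta\cdot\delta=-a_0-\tfrac{d}{dt}\big(\mathsf e^\top Y_0/\nu\big).$$

Take $a_0=0$ and $Y_0(x)=x$. Then $\Phi\delta$ is minus the quadratic part of $f$, and $\delta$ is a nonzero element of $V_0$.

Next take $a_0=x^3$ and $Y_0=(0,-x^2x^3,(x^2)^2)$. The cubic terms cancel, so $\Phi\delta$ belongs to the library. Averaging the Lorenz equations gives $\int x^3d\mu=\frac38\int(x^1)^2d\mu>0$. By Lemma 5(b), $x^3-\int x^3d\mu$ is not a coboundary. Hence $\Omega\delta\neq0$, and $\dim V_1=\operatorname{rank}\Omega\ge1$.

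Finally, the functions $a_j$ in (b) can be taken to be polynomials. For large $D$, any given number of period gradients are therefore independent. All are orthogonal to $V_0$, so $\dim V_1\to\infty$. ∎

*Remark.* Linearly independent polynomial features satisfy Assumption 2. Otherwise the Zariski closure of $\Lambda=\operatorname{supp}\mu$ would be a proper invariant variety containing infinitely many periodic orbits. It would then contain an invariant algebraic surface, and the classical Lorenz system has none [26]. In particular, Theorems 1–4 and 5(a) cover the fifteen-parameter Lorenz model of [1].

## 11 Conclusion

A long Lorenz record determines the timing of the dynamics far more accurately than $n^{-1/2}$. We have found the optimal rates and limit law, and shown that PEM attains them.

We have not treated fixed $h$ or partial observation. The direct method is proved efficient only for $T\le h^{-a}$ with $a<1/3$. For the sparse library of [1] we have not computed $\dim V_1$, although any $k$ independent period gradients would certify $\dim V_1\ge k-1$.

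## Appendix A. Related work

### A.1 Estimation of chaotic systems

The survey [5] reviews this subject. The closest predecessor is [4], which reports fast scaling laws numerically and derives formulas in special cases. Consistency of maximum likelihood for Axiom A systems is proved in [6]. Linearized confidence regions for hyperbolic maps are studied in [25], and limits on reconstructing an orbit under unbounded noise in [24].

### A.2 Direct methods

Root-$n$ and efficient estimators on a fixed horizon appear in [7, 8]. The iteration (10) is the quasilinearization of Bellman and Kalaba [22], a relative of multiple shooting [23]. Our contribution is its analysis far beyond the Lyapunov time.

### A.3 Borrowed ideas

Time reparametrization is classical in shadowing for flows, and $\eta$ is a version of the time dilation used in sensitivity analysis [20]. Rescaling by the speed is due to Liao; see [18]. Reweighting the linear Poincaré flow is the idea behind multisingular hyperbolicity [19]. Lemma 5 uses Hopf's argument in the manner of Livšic theory. Limit laws of the form in Theorem 1 are familiar from regression on integrated processes [21].

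## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Variation of constants gives
$$u(t)=\Psi(t,t_1)P^su(t_1)+\Psi(t,t_2)P^uu(t_2)+\int_{t_1}^{t_2}\Gamma(t,s)N(u,\delta)(s)\,ds.$$
Use the norm $\sup|u|/(\rho k)$. By (W1) and mildness, integration against $\Gamma$ is bounded in this norm, independently of the interval. Since $\rho\ge c$, boundary data bounded by $k$ contribute at most $C$. Also,
$$|N(u,\delta)-N(\tilde u,\tilde\delta)|\le Cr_0|u-\tilde u|+C|\delta-\tilde\delta|.$$
For small $r_0$, subtracting the two equations and absorbing the first term proves (a). The same estimates make the right side a contraction on a ball of fixed radius, which proves (b). ∎

**Proof of Lemma 2.** Pair $\dot E-\Phi\delta$ with $\Phi\delta$ and integrate by parts:
$$\int_0^T|\Phi\delta|^2\le C|\delta|\sum_I\sup_I|E|+Cc_0T|\delta|^2.$$
By the ergodic theorem, the left side is whp at least $cT|\delta|^2$. For small $c_0$ it follows that $T|\delta|^2\le C\sum_I\sup_I|E|^2$.

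Now average over the samples in a subinterval of fixed length $s$ containing the maximum of $|E|$ on $I$:
$$\sup_I|E|^2\le \frac{Ch}{s}\sum_{ih\in I}|E(ih)|^2+Cs^2\big(\sup_I|E|^2+|\delta|^2\big).$$
Sum over $I$ and take $s$ small. ∎

**Proof of Lemma 3.** Condition on an orbit for which (8), (W2) and Lemma 2 hold. We bound the metric entropy of the admissible pairs with $|[X-x]|\le D$.

Call a cell *bad* if $|X-x|$ exceeds $\ell^{-2}$ somewhere on it. If $|\delta|>\ell^{-2}$, call every cell bad. By Lemma 2 there are at most $ChD^2\ell^4$ bad cells. Record their positions. Record also, to precision $n^{-6}$:

- the parameter and the states $X(0)$, $X(T)$;
- the state at the endpoints of every cell within distance $2\ell^2$ of a bad cell.

There are at most $\exp(C\ell+ChD^2\ell^7)$ records.

Consider two pairs with the same record. On recorded cells they differ by at most $Cn^{-6}$, by Gronwall's inequality. Every other time lies between two safe times, with no bad cell between them, at which the paths differ by at most $Cn^{-6}$. By (W2), both paths have normal coordinates of size $O(1/\ell)$ on that interval.

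Since $\nu\ge T^{-1/5}$, these coordinates differ at the endpoints by at most $Cn^{-5}$. Lemma 1(a) gives $|u-\tilde u|\le C\rho n^{-5}$. Integrating $w$ gives $|\tau-\tilde\tau|\le Cn^{-3}$. Thus one representative per record yields an $n^{-2}$-net of the vectors $[X-x]$.

The vector $v=[\hat X-x]$ satisfies $|v|^2\le2\langle\epsilon,v\rangle$, and whp $|\epsilon|\le n$. If $D/2<|v|\le D$, some net point $v'$ with $|v'|\le D$ has $\langle\epsilon,v'\rangle\ge D^2/8-1/n$. This event has probability at most
$$\exp(C\ell+ChD^2\ell^7-cD^2).$$
Since $h\ell^7\to0$, summing over dyadic $D\ge C'\sqrt\ell$, with $C'$ large, completes the proof. ∎

## Appendix C. Proof of Lemma 4

Stationarity, (8) and (W3) give
$$|[S]|+|[S_2]|\preceq\sqrt{nT},\quad |[\chi]|+|[\bar\rho^2]|\preceq\sqrt n,\quad \sup(|S|+|S_2|)\preceq T,\quad\sup|\chi|\preceq\sqrt T. \tag{12}$$
The last bound uses $\sup_{[0,1]}|\chi|\in L^2$.

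**The Gram matrix.** Let $U_n(r)=(T^{-1/2}S_{V_1}(Tr),r,1)$, where $S_{V_1}$ is the orthogonal projection of $S$ on $V_1$. The rows of $G$ at time $t$ are
$$n^{-1/2}H\big(Y(t),\ -f(t)U_n(t/T)^\top\big).$$
By (12) and $Y\in L^2$, their maximum norm tends to zero in probability.

The processes $Y,S,f$ are uniformly continuous in $L^2(\mathbb P)$. So the sums in $J_n$ may be replaced by integrals, with error $o_p(1)$. By the ergodic theorem, almost surely:

- the $Y$-block tends to $\mathcal I_0$;
- $|Hf(T\cdot)|^2\to\kappa$ weak-$*$ in $L^\infty[0,1]$;
- $((HY)^\top Hf)(T\cdot)\to0$ weakly in $L^2[0,1]$.

The last two convergences are uniform on compact sets of test functions, and $U_n\Rightarrow(U,1)$ in $L^2[0,1]$. Hence
$$J_n\Rightarrow\mathcal I_0\oplus\kappa\int_0^1(U,1)(U,1)^\top dr.$$
A Schur complement proves (a).

**Expansion away from the ends.** Let $|\alpha|\le h^{1/3}$ and $|\delta|\le C\ell n^{-1/2}$, and put $k_0(t)=e^{-\lambda t/2}+e^{-\lambda(T-t)/2}$. We have $\rho k_0\le\bar\rho(0)+\bar\rho(T)$. Lemma 1, with $k=|\delta|+|\alpha|k_0$, gives a unique small solution $u$, and $\sup|u|\preceq h^{1/3}$.

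Whp $\bar\rho|\delta|$ is uniformly small. By (7) and (8), $u_1\delta+u_2[\delta]$ solves the same equation up to a forcing $O(\rho\bar\rho^2|\delta|^3)$. Since $\bar\rho^2$ is mild, Lemma 1(a) yields
$$|u-u_1\delta-u_2[\delta]|\le C\rho\,(\bar\rho^2|\delta|^3+k_0).$$

Call $[\ell^2,T-\ell^2]$ the *bulk* and the two remaining intervals the *layers*. In the bulk,
$$u=u_1\delta+O(\bar\rho^2|\delta|^2+n^{-9}),\qquad w=\eta\cdot\delta+\eta_2[\delta]+O(\bar\rho^3|\delta|^3+n^{-9}).$$
Integrating from $T/2$ gives
$$\tau(t)-\tau_\gamma(t)=\big(S_2(t)-S_2(T/2)\big)[\delta]+O\Big(|\delta|^3\int_0^T\bar\rho^3+n^{-8}\Big). \tag{13}$$

Restrict the sample norms to the bulk. By (12) and (13),
$$|[\tau_\gamma]|\preceq|\gamma|,\qquad|[\tau-\tau_\gamma]|\preceq\sqrt h,\qquad|[u-u_1P_0\delta]|\preceq T^{-1/2}|\gamma|+n^{-1/2}.$$
So whenever $\sup|\tau|\le h^{1/4}$, formula (4) gives
$$|[X-x]-G\gamma|_{\rm bulk}\preceq\varepsilon_n(1+|\gamma|). \tag{14}$$
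By Markov's inequality, the part of $G$ in the layers has norm $\preceq T^{-1/2}$.

**Proof of (b).** Let $(\alpha,\gamma)\in\mathcal B$. Then $|\delta|\le C\ell n^{-1/2}$. By (12) and (13), $|\tau|\preceq\sqrt h$ in the bulk. Integration across the layers adds $\preceq h^{1/3}$. Thus whp $\sup|\tau|\le h^{1/4}$ and the pair is admissible. The Lipschitz bound follows from Lemma 1(a) and integration of $w$.

Conversely, let $|[X-x]|\le\ell^{2/3}$. Lemma 2 gives $\sup|X-x|\le C\ell^{2/3}\sqrt h$ and $|\delta|\le C\ell^{2/3}n^{-1/2}$. By (W2), normal coordinates exist on $[0,T]$ and are $\preceq\sqrt h$. Then (14) and part (a) give $|\gamma|=O_p(\ell^{2/3})$ uniformly, so whp the coordinates lie in $\mathcal B$.

**Proof of (c).** Set $\beta_\alpha=[X^{\alpha,0}-x]$. By (14), both $\beta_\alpha$ and $R_{\alpha,\gamma}$ have bulk norm $\preceq\varepsilon_n$. Together with the bound on $G$ in the layers, this gives the estimate for $G^\top\beta_\alpha$.

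On the layers $\rho\preceq1$, so Lemma 1(a) gives $|u^{\alpha,\gamma}-u^{\alpha,0}|\preceq n^{-1/2}$. At their inner endpoints both delays are $\preceq n^{-1/2}$, by (13) and (W3). Integrating $w$, we get $|X^{\alpha,\gamma}-X^{\alpha,0}|\preceq n^{-1/2}$ on the layers. They contain $O(\ell^2/h)$ samples, so $R_{\alpha,\gamma}$ has norm $\preceq T^{-1/2}$ there. ∎

## Appendix D. Proof of Theorem 4

We use the following known facts about the classical Lorenz attractor.

**(L1)** There is a dominated invariant splitting $E^s\oplus E^{cu}$ over $\Lambda$, of dimensions one and two, with $f\in E^{cu}$. The flow contracts $E^s$ and expands area in $E^{cu}$ at uniform exponential rates. The strong stable manifold of the origin meets $\Lambda$ only at the origin [9, 10]. Like every dominated splitting of a smooth system, this one is Hölder [16].

**(L2)** The flow has a cross-section with a $C^1$ foliation by strong stable leaves. The attractor projects along the leaves onto an interval, on which the return map induces an expanding map $\bar f$. Its only singularity is the interior point $0$, whose leaf flows into the origin. The ergodic measure $\mu$ is the suspension of the lift of the absolutely continuous invariant measure of $\bar f$ [11, §2]. The density of the latter is bounded [14].

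**(L3)** Correlations of Hölder observables decay exponentially, with a constant proportional to the product of their Hölder norms [12]. Vector-valued Hölder observables satisfy the functional central limit theorem [13].

The eigenvalues in §9 are nonresonant. Indeed, comparing coefficients of $\sqrt{1201}$ reduces a resonance to $11j+\frac83j'\in\{0,\frac83\}$ with integers $j,j'\ge0$, and the solutions give only trivial relations.

A smooth family through a nonresonant hyperbolic equilibrium can be linearized with any finite smoothness [15]. We therefore have coordinates $\mathsf p=(\mathsf p_u,\mathsf p_s,\mathsf p_{ss})$, jointly $C^2$ in the state and $\delta$, that fix the origin and make $f_{\theta_0+\delta}$ linear and diagonal on the unit cube. Let $Q_\varrho$ be the cube of radius $\varrho$ in the coordinates for $\delta=0$.

An orbit in $\Lambda$ that enters $Q_1$ with small $|\mathsf p_u|$ has $|\mathsf p_s|\ge c$ at entry, because $\Lambda$ misses $(0,0,\pm1)$. The ratio $|\mathsf p_{ss}/\mathsf p_s|$ then decreases. Hence
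$$|\mathsf p_{ss}|\le C|\mathsf p_s|\quad\text{on }\Lambda\text{ near the origin}. \tag{15}$$

### D.1 Property (W1)

An orbit starting on a leaf $y$ near $0$ enters $Q_1$ with $|\mathsf p_u|\asymp|y|$. It then spends time at most $C\log_+(C\varrho^{1+\lambda_u/\lambda_s}/|y|)$ in $Q_\varrho$. Integrating against the bounded density gives
$$\mu(Q_\varrho)\le C\varrho^{1+\lambda_u/\lambda_s}.$$
The exponent exceeds $5$, so $\nu^{-5/4}\in L^q$ for some $q>4$.

Let $\pi^s,\pi^{cu}$ be the projections of the splitting. On $\mathsf e^\perp$ put $P^s=\Pi\pi^s$ and $P^u=\Pi\pi^{cu}$. These are bounded and commute with $\Psi$.

For $t_1<t_2$, let $K_s$ be the contraction factor along $E^s$ over $[t_1,t_2]$. Let $K_u$ be the reciprocal of the area expansion in $E^{cu}$, and put $v=\nu(t_2)/\nu(t_1)$. Area is speed times normal length, so
$$\|\Gamma(t_2,t_1)\|\le CK_sv^{-1},\qquad\|\Gamma(t_1,t_2)\|\le CK_uv^2.$$
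It remains to show that
$$K_sv^{1/4}+K_uv^{3/4}\le Ce^{-\lambda(t_2-t_1)}. \tag{16}$$

Fix a small cube. Split $[t_1,t_2]$ at the first time the orbit is outside it, allowing either part to be empty. On the second part, the speed ratio is bounded above and (L1) gives (16).

On the first part, of duration $t$, the speed ratio is at most $Ce^{\lambda_ut}$. By continuity of the splitting, $K_s$ and $K_u$ decay at rates as close as we wish to $\lambda_{ss}$ and $\lambda_u-\lambda_s$. Now $\lambda_{ss}>\lambda_u/4$, and $\lambda_u-\lambda_s>3\lambda_u/4$ because $\lambda_u>4\lambda_s$. So (16) holds on this part too. Multiplying the two estimates proves (W1).

### D.2 Property (W2)

Declare a time safe if $x$ is outside the interior of $Q_{1/\ell}$. Whp $0$ and $T$ are safe. By (8), every passage through this cube lasts at most $C\ell$. At safe times $\nu\ge c/\ell$, so the required inequality is immediate there.

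Consider a passage $[t',t'']$. By (15), $|\mathsf p_s(t')|\ge c/\ell$, and at exit $|\mathsf p_u(t'')|=1/\ell$. Hence $\nu\ge ck/\ell$ on the passage, where
$$k(t)=e^{-\lambda_s(t-t')}+e^{-\lambda_u(t''-t)}.$$

Let $\tilde{\mathsf p}$ be the coordinates of $X$ in the chart for $\delta$. They differ from $\mathsf p$ by $O(r)$ at both endpoints, and the eigenvalues differ by $O(r)$. Solve the stable coordinates forward from $t'$ and the unstable coordinate backward from $t''$. The coordinates are $O(1/\ell)$ and the duration is $O(\ell)$, so $|\tilde{\mathsf p}-\mathsf p|\le Crk$. Since the charts are jointly $C^2$ and fix the origin,
$$|X-x|\le C|\tilde{\mathsf p}-\mathsf p|+C|\delta||\mathsf p|\le C\ell r\nu.$$

### D.3 Property (W3)

The functions $\eta$ and $\eta_2$ may be unbounded, so we approximate them before applying (L3).

Restrict both integrals in (7) to $|t-s|\le k$. By (W1), this changes $\eta$ by at most $C\rho e^{-\lambda k}$ and $\eta_2$ by at most $C\bar\rho^2e^{-\lambda k/2}$.

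On $\{\nu\ge\nu_*\}$, the truncated functions are Hölder with a fixed exponent and norm at most $C\nu_*^{-C}e^{Ck}$. This holds because the splitting is Hölder, and the flow changes distances and speeds by factors at most $e^{Ck}$ in time $2k$. Taking $k$ proportional to $\log(1/|\zeta-\zeta'|)$ gives, for later use,
$$|\eta(\zeta)-\eta(\zeta')|\le C\min(\nu(\zeta),\nu(\zeta'))^{-C}|\zeta-\zeta'|^c. \tag{17}$$

Let $F$ be a component of $\eta$ or $\eta_2$. Multiply its truncation by a Lipschitz cutoff that vanishes for $\nu\le e^{-k}$ and equals one for $\nu\ge2e^{-k}$. Since $\bar\rho\in L^q$ with $q>4$, the resulting Hölder function $F_k$ satisfies
$$\|F-F_k\|_{L^2(\mu)}\le Ce^{-ck},\qquad\|F_k\|_{\text{Hölder}}\le Ce^{Ck}.$$

Fix a small $c_1>0$ and approximate $F$ by $F_{c_1t}$. By (L3), the autocovariance of $F$ at lag $t$ is $O(e^{-ct})$. The same bound holds for $F-F_k$ when $t\ge k/c_1$, uniformly in $k$. At smaller lags, the autocovariance of $F-F_k$ is $O(e^{-ck})$. Consequently,
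$$\operatorname{Var}\int_0^tF\le Ct,\qquad \sup_{t>0}\ \frac1t\operatorname{Var}\int_0^t(F-F_k)\to0\quad(k\to\infty).$$
The second estimate transfers the functional central limit theorem from the approximations to $\eta$, in the topology of $L^2[0,1]$.

Exponential decay also gives $\operatorname{Var}(S(t)\cdot\delta)=t\,\delta^\top\Omega\delta+O(1)$. If $\Omega\delta=0$, the affine isometries $\chi\mapsto\chi\circ\varphi_t-S(t)\cdot\delta$ of $L^2(\mu)$ form a group with a bounded orbit. The circumcenter of that orbit is a fixed point, and it is the required $\chi_\delta$. ∎

## Appendix E. Proof of Lemma 5

We need one further fact. For each interior point $y$ of the interval in (L2), a positive-measure set of points in the section lie on unstable curves that cross a neighborhood of the leaf $y$ [11, §2.3 and Proposition 2.4]. The conditional measures of an SRB measure on unstable curves are equivalent to length [27].

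Let $F$ be either coboundary. Choose $\chi$ so that the defining identity holds for all times on an invariant set of full measure. Choose $M$ with $\mu(|\chi|\le M)>1/2$. Call a point $\zeta$ of that invariant set *generic* if, in both time directions, its orbit visits $\{|\chi|\le M\}$ with frequency above $1/2$ and eventually satisfies $\nu(\varphi_t\zeta)\ge1/|t|$. Almost every point is generic, by the ergodic theorem and Borel–Cantelli.

Two generic orbits visit $\{|\chi|\le M\}$ simultaneously at arbitrarily large times. Hence
$$|\chi(\zeta)-\chi(\zeta')|\le2M+\int_0^\infty|F(\varphi_{\pm t}\zeta)-F(\varphi_{\pm t}\zeta')|\,dt$$
for either sign. Strong stable leaves contract exponentially forward. Unstable curves contract exponentially backward, after a bounded time shift. With (17), this gives two properties of $\chi$ on generic points:

- It is bounded on each stable leaf of the section. If $F$ is Lipschitz, its oscillation is bounded uniformly over the leaves.
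- It is bounded on compact pieces of almost every unstable curve.

Thus every interior leaf is crossed by an unstable curve on which almost every point is generic and $\chi$ is bounded.

(a) A periodic orbit $O$ projects to an interior point $y$, because $\Lambda$ contains its unstable manifold. Take such a curve across the leaf $y$. Let $\sigma$ be the contracting local inverse branch of the iterate of $\bar f$ that corresponds to one circuit of $O$.

For almost every $y'$ near $y$, the points $\zeta_k$ of the curve above $\sigma^k(y')$ are all generic. After $k$ circuits, $\zeta_k$ arrives on the fixed leaf $y'$. So $\chi$ is bounded at both ends, and the integral of $F$ along these segments is bounded in $k$. By continuity of $F$ near $O$, that integral is $k\oint_OF+o(k)$. Hence $\oint_OF=0$.

(b) One of the first three iterates $\bar f^j(0^+)$ is interior. Otherwise an endpoint would be periodic, whereas periodic points are interior. Let $y_0=\bar f^j(0^+)$ be the first interior one.

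Combining the two properties above, $\chi$ is uniformly bounded on the generic points of almost every leaf near $0$ or $y_0$. For almost every small $y>0$, follow a generic point above $y$ through $j$ returns. It ends near the leaf $y_0$, so the integral of $F$ along the segment is bounded independently of $y$.

The duration $t_y$ of this segment tends to infinity as $y\to0$. The integral of $|x|$ along it stays bounded, by the linear form of the flow near the origin. Since $F$ is Lipschitz, its integral equals $F(0)t_y+O(1)$. Therefore $F(0)=0$. ∎
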